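\documentclass{article}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}_{n,d}}

\title{Counting Hypertrees with Strongly Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypertrees, or $\mathbb{Q}$-acyclic complexes, are the higher-dimensional analogues of spanning trees. In 1983 Kalai counted them with each complex weighted by the squared order of its torsion group. Their unweighted number has been known only up to an exponential factor. We determine that factor in every dimension $d\ge2$: the number of $d$-dimensional hypertrees on $n$ vertices is $((\kappa_d+o(1))n)^{\binom{n-1}{d}}$, where $\kappa_d=\min_{w>0}e^{w/(d+1)}(1-e^{-w})/w$. We also prove the conjecture of Linial and Peled that almost no hypertree is collapsible. The main tool is the strong log-concavity of exponentiated determinantal distributions under scaled homogenization. It lets us replace the boundary matrix of the simplex by a sparse random matrix with independent rows, for every power of the torsion between $0$ and $2$.
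\end{abstract}

\section{Introduction}

Cayley's formula says that there are $n^{n-2}$ trees on $n$ labelled vertices. Kalai~\cite{kalai} extended it to the set $\T$ of $d$-dimensional hypertrees on $n$ vertices:
\begin{equation}\label{eq:kalai}
\sum_{T\in\T}|H_{d-1}(T;\mathbb{Z})|^2=n^{\binom{n-2}{d}} .
\end{equation}
For $d\ge2$ the weights can be exponentially large in the number of faces, so \eqref{eq:kalai} does not tell us how many hypertrees there are. Linial and Peled~\cite{lp19} took up this question. Their lower bound and Kalai's upper bound both have the form $(cn)^{\binom{n-1}{d}}$, with $c\approx0.75$ and $c=e/3\approx0.906$ when $d=2$. They also conjectured that for $d\geq 2$ almost no hypertree can be dismantled by the analogue of removing leaves.

We answer both questions using strongly log-concave (SLC) distributions. Robinson, Sra and Jegelka~\cite{rsj}, working on models of diversity, showed that an SLC distribution on sets of varying size can be raised to a power $\alpha\in[0,1]$ and made homogeneous without losing strong log-concavity, provided that the added dummy variable carries factorial weights. Both operations have a role here. The exponent interpolates between Kalai's weights and the uniform ones, and a small positive exponent replaces the yes-or-no test of linear independence by a continuous quantity. The dummy variable lets a small fraction of the faces be missing, which keeps our error terms under control.

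\paragraph{Contributions.} Our results hold for every fixed $d\ge2$.
\begin{itemize}
\item We show that $|\T|=((\kappa_d+o(1))n)^{\binom{n-1}{d}}$ for an explicit constant $\kappa_d$ (Theorem~\ref{thm:count}). For example, $\kappa_2\approx0.841$.
\item We show that for each $\alpha\in[0,1]$ the sum $\sum_T|H_{d-1}(T;\mathbb{Z})|^{2\alpha}$ has a growth rate of the same form, given by a moment of the determinant of a sparse random matrix (Theorem~\ref{thm:transfer}).
\item We prove the Linial--Peled conjecture in a strong form: collapsible hypertrees make up a fraction $e^{-\Omega(n^d)}$ of all hypertrees (Theorem~\ref{thm:collapse}).
\end{itemize}

\subsection{Related work}

\textbf{Enumeration of hypertrees.} Kalai~\cite{kalai} gave the upper constant $e/(d+1)$. The best earlier bounds that we know of are those of Linial and Peled~\cite{lp19}, and they do not match in any dimension $d\geq 2$. Their lower bound builds a hypertree one face at a time, using their analysis of the phase transition in random complexes~\cite{lp16}.

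\textbf{Random hypertrees.} The weights in \eqref{eq:kalai} define a determinantal measure~\cite{lyons}. Kahle and Newman~\cite{kn} studied its topology for $d=2$. M\'esz\'aros found its local limit~\cite{mes22}, and used sparse matrices as a simplified model of it~\cite{mes25}. The uniform measure has no such determinantal description. It was studied experimentally in~\cite{klnp}.

\textbf{SLC polynomials.} The notion is due to Gurvits~\cite{gurvits}, and its homogeneous theory was developed in~\cite{alov,bh}. Closure under powers $\alpha\le1$ was proved for homogeneous polynomials in~\cite{alov}. We need the version for sets of varying size from~\cite{rsj}, together with the concentration inequality of Cryan, Guo and Mousa~\cite{cgm}.

\textbf{Sparse random matrices.} Dubois and Mandler~\cite{dm} and Pittel and Sorkin~\cite{ps} determined when a sparse binary matrix with at least two ones in each column has independent rows. Their theorem is an ingredient of our lower bound. Our upper bound is an analogue of the classical estimate $(1-e^{-w})^{n+o(n)}$ for the probability that $G(n,w/n)$ is connected; see~\cite{bcs}.

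\section{Background and setup}

\paragraph{Notation.}
Fix $d\ge2$. Implied constants may depend on $d$. A \emph{face} is a $(d+1)$-subset of $[n]$, and a \emph{ridge} is a $d$-subset. We put
\[
r=d+1,\qquad N=\binom nd,\qquad k=\binom{n-1}{d},\qquad M=\binom n{d+1}=\frac{nk}{r}.
\]
Note that $k/N\to1$. We write $\lambda^S=\prod_{b\in S}\lambda_b$, and $\avg$ for a uniform average. For the exponent $\alpha$ we use the convention that $0^\alpha=0$ also when $\alpha=0$.

\paragraph{Sparse vectors.}
Let $E=E_N$ be the set of vectors in $\{0,\pm1\}^N$ with exactly $r$ nonzero entries. This definition makes sense for every integer $N\ge r$, and $E$ spans $\mathbb{R}^N$. For $S\subseteq E$ let $\Delta(S)$ be the Gram determinant of $S$, with $\Delta(\varnothing)=1$. Let $G_S$ be the orthogonal projection onto $(\operatorname{span}S)^\perp$. For $b\notin S$ we have
\begin{equation}\label{eq:gram}
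\Delta(S\cup\{b\})=\Delta(S)\,b^\top G_Sb,\qquad 0\le b^\top G_Sb\le r .
\end{equation}
Since $\Delta(S)$ is an integer, it follows that
\begin{equation}\label{eq:integer}
1\le\Delta(S)\le r^{|S|}\quad\text{whenever $S$ is linearly independent.}
\end{equation}

\paragraph{Hypertrees.}
Index the coordinates of $\mathbb{R}^N$ by ridges. The boundary of a face $\sigma=\{v_0<\dots<v_d\}$ is the vector $\sum_i(-1)^i\mathbf{e}_{\sigma\setminus v_i}\in E$. We identify faces with their boundaries and let $K\subseteq E$ be the set of all $M$ of them. They span the space of $(d-1)$-cycles, which has dimension $k$. If $P$ is the orthogonal projection onto this space, then the standard computation of the Laplacian of the simplex gives
\begin{equation}\label{eq:frame}
\sum_{b\in K}bb^\top=nP .
\end{equation}

\begin{defn}
A \emph{$d$-dimensional hypertree} is a linearly independent set $T\subseteq K$ of size $k$.
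\end{defn}

We regard $T$ as a complex with complete $(d-1)$-skeleton. The finite group $H(T)=H_{d-1}(T;\mathbb{Z})$ is the lattice of integer cycles modulo the sublattice generated by $T$. Hence $\Delta(T)/|H(T)|^2$ is the squared covolume of the cycle lattice and does not depend on $T$. By \eqref{eq:frame} and the Cauchy--Binet formula, $\sum_T\Delta(T)=n^k$. Comparing with \eqref{eq:kalai} gives
\begin{equation}\label{eq:torsion}
\Delta(T)=n^{\binom{n-2}{d-1}}|H(T)|^2=e^{o(k)}|H(T)|^2 .
\end{equation}
For $\alpha\in[0,1]$ let $\pi_\alpha$ be the distribution on $\T$ proportional to $|H(T)|^{2\alpha}$. Thus $\pi_0$ is uniform and $\pi_1$ is determinantal.

\paragraph{SLC distributions.}
A polynomial with nonnegative coefficients is \emph{strongly log-concave} if it and all its nonzero partial derivatives, of every order, are log-concave on the positive orthant. A distribution $\pi$ on sets is SLC if $\sum_S\pi(S)z^S$ is. Rescaling the variables by positive constants preserves this property.

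\section{Theoretical tools for exponentiated determinants}\label{sec:tools}

Fix $\alpha\in[0,1]$. For $\lambda\in\mathbb{R}_{\ge0}^E$ and $y\ge0$ define
\[
a_j(\lambda)=\sum_{S\subseteq E,\ |S|=j}\Delta(S)^\alpha\lambda^S,
\qquad
F_j(\lambda,y)=\sum_{i=0}^j a_i(\lambda)\frac{y^{j-i}}{(j-i)!}.
\]
The polynomial $\sum_S\Delta(S)z^S$ generates a determinantal point process, so it is SLC. Its support is the family of independent sets of a linear matroid. In the terminology of~\cite{rsj}, $F_j$ is its exponentiated scaled homogenization, and their results specialize as follows.

\begin{theorem}[{\cite[Theorem 3 and Corollary 5]{rsj}}]\label{thm:rsj}
Let $0<\alpha\le1$, let $E'\subseteq E$, and let $j\le\operatorname{rank}E'$. Set $\lambda_b=0$ for $b\notin E'$. Then $F_j$ is SLC in the remaining variables. So is its polarization, in which $y^i$ is replaced by $\binom ji^{-1}\sum_{I\subseteq[j],\,|I|=i}\prod_{l\in I}y_l$.
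\end{theorem}

Letting $y\to0$ shows that $a_j$ is log-concave on $\mathbb{R}_{\geq 0}^E$. Letting $\alpha\to0$ extends this to $\alpha=0$. The four lemmas below are proved in Appendix~\ref{app:tools}. The first says that constant weights are optimal.

\begin{lemma}\label{lem:sym}
Let $\bar\lambda$ be the constant vector on $E$ with the same sum as $\lambda$. Then $a_j(\lambda)\le a_j(\bar\lambda)$ for all $j\le N$.
\end{lemma}

We shall compare two weight vectors, each with sum $k/r$:
\[
\lambda^K=\frac1n\mathbf{1}_K,\qquad \lambda^E=\frac{k}{r|E|}\mathbf{1}_E .
\]
By \eqref{eq:torsion}, the first one counts hypertrees:
\begin{equation}\label{eq:Z}
\sum_{T\in\T}|H(T)|^{2\alpha}=e^{o(k)}\,n^k\,a_k(\lambda^K).
\end{equation}
Giving the dummy variable a value $y\ll k$ changes this count very little.

\begin{lemma}\label{lem:dummy}
For every $y\geq 0$ we have $F_k(\lambda^K,y)\le e^{2\sqrt{rky}}\,a_k(\lambda^K)$.
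\end{lemma}

The tangent plane to $\log F_k$ at $\lambda^K$ gives a bound in the direction opposite to Lemma~\ref{lem:sym}. For $y>0$ define a distribution on sets $R\subseteq K$ with $|R|\le k-1$ by
\[
\nu(R)=\frac{1}{F_{k-1}(\lambda^K,y)}\,\Delta(R)^\alpha\, n^{-|R|}\frac{y^{k-1-|R|}}{(k-1-|R|)!},
\]
and put
\[
\varepsilon_n(y)=\E_{R\sim\nu}\Big|\avg_{b\in E}(b^\top G_Rb)^\alpha-\avg_{b\in K}(b^\top G_Rb)^\alpha\Big| .
\]

\begin{lemma}\label{lem:tangent}
For $0<\alpha\le1$ and $y>0$,
\[
\log F_k(\lambda^E,y)\le\log F_k(\lambda^K,y)+\frac{k^2}{ry}\,\varepsilon_n(y).
\]
\end{lemma}

Finally, log-concavity bounds the probability of containing a given subcomplex. This use of the tangent plane is familiar from the theory of entropic independence~\cite{ajkpv}.

\begin{lemma}\label{lem:spread}
For every $\alpha\in[0,1]$ and $S\subseteq K$ we have $\Prob_{T\sim\pi_\alpha}(S\subseteq T)\le(er/n)^{|S|}$.
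\end{lemma}

\section{Counting hypertrees}\label{sec:count}

We first show that $\lambda^K$ and $\lambda^E$ give the same count up to a factor $e^{o(k)}$, and then solve the counting problem for $\lambda^E$. The central step is that, seen from a random $R\sim\nu$, a random face behaves like a random sparse vector.

\begin{prop}\label{prop:decor}
For fixed $0<\alpha\le1$ we have $\sup_{y>0}\varepsilon_n(y)\to0$ as $n\to\infty$.
\end{prop}

The proof is in Appendix~\ref{app:decor}. It uses the continuity of $t\mapsto t^\alpha$ at $0$, so it does not apply directly to the unweighted problem.

The weights $\lambda^E$ describe a matrix with independent rows. Let $B_N$ be the $N\times N$ matrix whose rows are independent and uniform in $E_N$, and set
\[
\beta_N(\alpha)=\frac{(N/r)^N}{N!}\;\E\big[(\det B_N^2)^{\alpha}\big].
\]
For $\alpha=0$ the expectation is the probability that $B_N$ is nonsingular. The next statement is proved in Appendix~\ref{app:limit}.

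\begin{prop}\label{prop:limit}
For each $\alpha\in[0,1]$ the limit $\kappa_d(\alpha)=\lim_{N\to\infty}\beta_N(\alpha)^{1/N}$ exists in $(0,\infty)$, and $a_k(\lambda^E)=(\kappa_d(\alpha)+o(1))^k$.
\end{prop}

\begin{theorem}\label{thm:transfer}
For every $d\ge2$ and $\alpha\in[0,1]$,
\[
\sum_{T\in\T}|H_{d-1}(T;\mathbb{Z})|^{2\alpha}=\big((\kappa_d(\alpha)+o(1))\,n\big)^{\binom{n-1}{d}} .
\]
\end{theorem}

\begin{proof}
Let $g_n(\alpha)=k^{-1}\log\big(a_k(\lambda^E)/a_k(\lambda^K)\big)$. By \eqref{eq:Z} and Proposition~\ref{prop:limit}, it suffices to show that $g_n(\alpha)\to0$. Lemma~\ref{lem:sym} gives $g_n(\alpha)\ge0$.

Suppose that $\alpha>0$. Fix $\theta>0$ and take $y=\theta k$. Since $a_k(\lambda^E)\le F_k(\lambda^E,y)$, Lemmas~\ref{lem:tangent} and~\ref{lem:dummy} give
\[
g_n(\alpha)\le 2\sqrt{r\theta}+\frac{\varepsilon_n(\theta k)}{r\theta}.
\]
Let $n\to\infty$ using Proposition~\ref{prop:decor}, and then let $\theta\to0$.

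For the remaining case, \eqref{eq:integer} gives $g_n(0)\le g_n(\alpha)+\alpha\log r$ for every $\alpha\in(0,1]$. Let $n\to\infty$ and then $\alpha\to0$.
\end{proof}

We now evaluate $\kappa_d(0)$. Define
\begin{equation}\label{eq:kappa}
\kappa_d=\min_{w>0}\frac{e^{w/r}(1-e^{-w})}{w},\qquad
\psi(w)=\frac{w(e^w-1)}{e^w-1-w}.
\end{equation}
The function $\psi$ is the mean of a Poisson$(w)$ variable conditioned to be at least $2$, so it increases from $2$ to $\infty$. The logarithmic derivative of the expression being minimized is $1/r-1/\psi(w)$. The minimum is therefore attained at the unique $w_d$ with $\psi(w_d)=r$.

\begin{prop}\label{prop:upper}
For all $n>d$ we have $|\T|\le(\kappa_dn)^k$.
\end{prop}

\begin{proof}
A cycle supported on ridges that contain the vertex $n$ is zero, because the coefficient of $\rho\setminus n$ in its boundary is, up to sign, its coefficient at $\rho$. So the vectors of a hypertree $T$ remain independent when restricted to the $k$ ridges that avoid $n$. A nonzero term of the resulting $k\times k$ determinant assigns to these ridges distinct faces of $T$ containing them.

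Let $Y$ contain each face independently with probability $p=1-e^{-w/n}$, where $w=w_d$. If $Y$ is a hypertree, then the $k$ events ``some face of $Y$ contains $\rho$'', for $\rho\subseteq[n-1]$, occur disjointly. Each has probability at most $1-e^{-w}$. The van den Berg--Kesten inequality (Theorem~\ref{thm:bk}) gives
\[
|\T|\,p^k(1-p)^{M-k}\le(1-e^{-w})^k .
\]
The claim follows from $p/(1-p)\ge w/n$ and $(1-p)^M=e^{-wk/r}$.
\end{proof}

The matching lower bound is needed only for matrices with independent rows.

\begin{prop}\label{prop:lower}
We have $\kappa_d(0)\ge\kappa_d$.
\end{prop}

The proof, in Appendix~\ref{app:lower}, counts matrices made of a nearly square core on a fraction $w_d/r$ of the coordinates and a triangular part on the rest. Theorem~\ref{thm:transfer} with $\alpha=0$ and Propositions~\ref{prop:upper} and~\ref{prop:lower} together give our main result.

\begin{theorem}\label{thm:count}
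For every $d\ge2$, with $\kappa_d$ as in \eqref{eq:kappa},
\[
|\T|=\big((\kappa_d+o(1))\,n\big)^{\binom{n-1}{d}} .
\]
\end{theorem}

Table~\ref{tab} lists the first values. By \eqref{eq:kalai}, the theorem also gives the growth rate of the second moment of the torsion of a uniform hypertree: $\E_{\pi_0}|H(T)|^2=(1/\kappa_d+o(1))^k$.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$d$ & $w_d$ & $\kappa_d$ & $e/(d+1)$\\
\midrule
2 & 2.149 & 0.841 & 0.906\\
3 & 3.594 & 0.665 & 0.680\\
4 & 4.801 & 0.540 & 0.544\\
\bottomrule
\end{tabular}
\caption{The constant of Theorem~\ref{thm:count} and Kalai's upper bound, to three decimal places.}
\label{tab}
\end{table}

\section{Collapsibility of random hypertrees}\label{sec:collapse}

Every tree can be taken apart by removing leaves. The corresponding property in higher dimensions is the following.

\begin{defn}
A hypertree is \emph{$d$-collapsible} if its faces can be removed one at a time so that each face, when it is removed, has a ridge that lies in no other remaining face.
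\end{defn}

Read backwards, such a sequence builds the hypertree from a set of $o(N)$ ridges, with each face adding exactly one new ridge. For $d\ge2$ there are few ways to begin a construction of this kind. We prove the following in Appendix~\ref{app:collapse}.

\begin{prop}\label{prop:witness}
For every $\eta>0$ there is a $\delta>0$ such that the following holds for large $n$, with $s=\lfloor\delta n^d\rfloor$. There is a family of at most $(\eta n)^s$ sets of $s$ faces such that every $d$-collapsible hypertree contains a member of the family.
\end{prop}

\begin{theorem}\label{thm:collapse}
For every $d\ge2$ there is a $c_d>0$ such that, for large $n$ and all $\alpha\in[0,1]$,
\[
\Prob_{T\sim\pi_\alpha}(T\text{ is $d$-collapsible})\le e^{-c_dn^d}.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:witness} with $\eta=1/(e^2r)$. By Lemma~\ref{lem:spread} and a union bound, the probability is at most $(\eta n)^s(er/n)^s=e^{-s}$.
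\end{proof}

The case $\alpha=0$ proves the conjecture of Linial and Peled~\cite{lp19}.

\section{Discussion}

We determined the number of hypertrees up to a factor $e^{o(n^d)}$ and showed that almost none of them collapse. In the count, strong log-concavity supplied both the tangent bound that compares the simplex with a random matrix and the concentration that makes the comparison tight.

Several questions remain. We have no closed form for $\kappa_d(\alpha)$ between $\kappa_d(0)=\kappa_d$ and $\kappa_d(1)=1$. Our results give moments of the torsion of a uniform hypertree, but not its typical size. One may also define hypertrees by linear independence over a finite field. The proof of Proposition~\ref{prop:upper} works over every field, whereas our lower bound uses Euclidean projections. We expect the answer to be the same.

\begin{conjecture}
For every prime $p$ and every $d\geq 2$, the number of $d$-dimensional hypertrees over $\mathbb{F}_p$ on $n$ vertices is $((\kappa_d+o(1))n)^{\binom{n-1}{d}}$.
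\end{conjecture}

\clearpage
\appendix

\section{Proofs for exponentiated determinants}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
The signed permutations of the coordinates act transitively on $E$ and preserve Gram determinants. So $a_j$ takes the same value at all translates of $\lambda$ under this group, and the average of these translates is $\bar\lambda$. The claim follows from the log-concavity of $a_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dummy}]
For $0\le t\le r$ and $\alpha\in[0,1]$ we have $t^\alpha\ge t/r$. Let $R\subseteq K$ be independent, with $|R|=j<k$. Its span lies in the range of $P$, so \eqref{eq:frame} gives
\[
\frac1n\sum_{b\in K}(b^\top G_Rb)^\alpha\ge\frac1r\tr(G_RP)=\frac{k-j}{r}.
\]
Multiply by $\Delta(R)^\alpha n^{-j}$ and sum over $R$. By \eqref{eq:gram} this yields $(j+1)a_{j+1}\ge(k-j)a_j/r$, where $a_j=a_j(\lambda^K)$. Iterating, we get $a_{k-i}\le r^i\binom ki a_k$. Therefore
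\[
F_k(\lambda^K,y)\le a_k\sum_{i\ge0}\frac{(rky)^i}{(i!)^2}\le a_k\Big(\sum_{i\geq 0}\frac{(rky)^{i/2}}{i!}\Big)^2=a_k\,e^{2\sqrt{rky}}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
For $y>0$ the polynomial $F_k(\cdot,y)$ is positive on the closed orthant, and its logarithm is concave there by Theorem~\ref{thm:rsj} and continuity. By \eqref{eq:gram}, and because $b^\top G_Rb=0$ for $b\in R$,
\[
\frac{\partial F_k}{\partial\lambda_b}(\lambda^K,y)=F_{k-1}(\lambda^K,y)\,\E_{R\sim\nu}(b^\top G_Rb)^\alpha\qquad\text{for every }b\in E.
\]
The vectors $\lambda^E$ and $\lambda^K$ spread the mass $k/r$ evenly over $E$ and over $K$. The tangent inequality thus gives
\[
\log F_k(\lambda^E,y)-\log F_k(\lambda^K,y)\le\frac{F_{k-1}(\lambda^K,y)}{F_k(\lambda^K,y)}\cdot\frac kr\,\varepsilon_n(y).
\]
Finally, $yF_{k-1}\le kF_k$ term by term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
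By \eqref{eq:torsion}, the generating polynomial $g$ of $\pi_\alpha$ is a multiple of $a_k$ restricted to the variables in $K$, so it is log-concave. By symmetry each face has marginal probability $p=k/M=r/n$. The tangent inequality at the all-ones vector reads $g(z)\le\exp\big(p\sum_b(z_b-1)\big)$. Take $z_b=1/p$ for $b\in S$ and $z_b=1$ otherwise. Then $p^{-|S|}\Prob(S\subseteq T)\le g(z)\le e^{|S|}$.
\end{proof}

\section{Proof that faces behave like random sparse vectors}\label{app:decor}

Here we prove Proposition~\ref{prop:decor}. All estimates are uniform in $y$. Write $G=G_R$ and $x_\rho=G(\rho,\rho)\in[0,1]$.

\subsection{Removing the off-diagonal entries}

For $b\in E$ with support $\{\rho_0,\dots,\rho_d\}$, write $b^\top Gb=\sum_ix_{\rho_i}+\zeta(b)$. By Cauchy--Schwarz,
\[
\zeta(b)^2\le r^2\sum_{i\ne j}G(\rho_i,\rho_j)^2 .
\]
As $G$ is a projection, the squares of all its entries sum to $\tr G\le N$. Two distinct ridges lie in at most one common face. They both lie in the support of a uniform $b\in E$ with probability at most $r^2/(N(N-1))$. Hence
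\[
\avg_{b\in K}\zeta(b)^2\le\frac{r^2N}{M}=o(1),\qquad \avg_{b\in E}\zeta(b)^2\le\frac{r^4}{N-1}=o(1).
\]

For a function $\Phi$ on $[0,1]^r$ define
\[
A_K(\Phi)=\avg_{v_0,\dots,v_d}\Phi(x_{\sigma\setminus v_0},\dots,x_{\sigma\setminus v_d}),\qquad
A_E(\Phi)=\avg_{\rho_0,\dots,\rho_d}\Phi(x_{\rho_0},\dots,x_{\rho_d}).
\]
The first average is over tuples of distinct vertices, with $\sigma=\{v_0,\dots,v_d\}$. The second is over tuples of distinct ridges. Since $|s^\alpha-t^\alpha|\le|s-t|^\alpha$ for $s,t\ge0$, and $\alpha>0$, Jensen's inequality gives
\[
\varepsilon_n(y)\le\E_\nu|A_K(\Phi)-A_E(\Phi)|+o(1)\qquad\text{for }\Phi(t)=(t_0+\dots+t_d)^\alpha .
\]
This $\Phi$ is continuous, so it is a uniform limit of polynomials on $[0,1]^r$. It therefore suffices to show that
\begin{equation}\label{eq:monomial}
\E_\nu|A_K(\Phi)-A_E(\Phi)|\to0\qquad\text{for each fixed monomial }\Phi(t)=t_0^{p_0}\cdots t_d^{p_d}.
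\end{equation}

\subsection{Concentration of the diagonal}

A permutation of $[n]$ acts on $\mathbb{R}^N$ as a signed permutation of the coordinates, and permutes $K$ up to signs. So the law of $x_\rho$ under $\nu$ is the same for all ridges $\rho$. For an integer $p\ge0$ put $\mu_p=\E_\nu x_\rho^p$, with $x_\rho^0=1$, and define
\[
Q_p(R)=n^{-d}\max_{\varphi_1,\dots,\varphi_d}\Big|\sum_{u}\big(x_{\{u_1,\dots,u_d\}}^p-\mu_p\big)\prod_{i=1}^d\varphi_i(u_{-i})\Big| .
\]
Here $u$ runs over $d$-tuples of distinct vertices, $u_{-i}$ is $u$ with its $i$th entry omitted, and the maximum is over all functions $\varphi_i:[n]^{d-1}\to[0,1]$.

\begin{lemma}\label{lem:cut}
For each fixed $p$ we have $\E_\nu Q_p\to0$.
\end{lemma}

\begin{proof}
We may assume $p\geq 1$, since $Q_0=0$. The sum is linear in each $\varphi_i$, so the maximum is attained at functions with values in $\{0,1\}$. There are $2^{dn^{d-1}}$ such choices. For a fixed choice the sum has the form
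\[
X(R)=\sum_\rho c_\rho(x_\rho^p-\mu_p),\qquad 0\le c_\rho\le d!,
\]
and $\E_\nu X=0$. Adding a vector to $R$ subtracts from $G_R$ a projection of rank at most one. The diagonal of that projection is nonnegative and sums to at most $1$, so $X$ changes by at most $p\,d!$.

Consider the polarization of $F_{k-1}$ in the variables indexed by $K$. Rescale those variables by $1/n$ and the $k-1$ dummy variables by $y$. By Theorem~\ref{thm:rsj}, the result generates an SLC distribution on sets of size $k-1$. The intersection of such a random set with $K$ has law $\nu$. Exchanging one element changes $X$ by at most $2p\,d!$. Theorem~\ref{thm:cgm} and a union bound give
\[
\Prob_\nu(Q_p\ge t)\le 2^{dn^{d-1}+1}\exp\Big(-\frac{t^2n^{2d}}{8k(p\,d!)^2}\Big).
\]
Since $k\le n^d$, this tends to $0$ for each $t>0$. As $Q_p\le1$, the lemma follows.
\end{proof}

\subsection{Completing the proof}

The last step is the usual counting argument for quasi-random hypergraphs; compare~\cite{cg}. Put $X_j=x_{\sigma\setminus v_j}^{p_j}$. Then
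\[
\prod_{j=0}^dX_j-\prod_{j=0}^d\mu_{p_j}=\sum_{j=0}^d(X_j-\mu_{p_j})\prod_{i<j}\mu_{p_i}\prod_{i>j}X_i .
\]
In the $j$th term, fix $v_j$ and let $u$ be the tuple of the other $d$ vertices. For each $i\ne j$, the $i$th factor takes values in $[0,1]$ and can be viewed as a function of $u$ with the entry $v_i$ omitted. Set this function to zero whenever one of its arguments equals $v_j$. Since $d\ge2$, this enforces the condition that $u$ avoids $v_j$. The sum of the $j$th term over $u$ is therefore at most $n^dQ_{p_j}$ in absolute value. Summing over $v_j$ and dividing by the number $(1-o(1))n^{d+1}$ of tuples, we obtain
\[
\Big|A_K(\Phi)-\prod_j\mu_{p_j}\Big|\le(1+o(1))\sum_jQ_{p_j}.
\]

On the other hand, $A_E(\Phi)=\prod_j\avg_\rho x_\rho^{p_j}+O(1/N)$. Taking all $\varphi_i=1$ shows that $|\avg_\rho x_\rho^p-\mu_p|\le(1+o(1))Q_p$. Hence
\[
\Big|A_E(\Phi)-\prod_j\mu_{p_j}\Big|\le(1+o(1))\sum_jQ_{p_j}+O(1/N).
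\]
Lemma~\ref{lem:cut} now gives \eqref{eq:monomial}, which proves Proposition~\ref{prop:decor}. \qed

\section{Proofs for sparse random matrices}

In this appendix $N\ge r$ is an arbitrary integer unless stated otherwise. For independent uniform vectors $b_1,\dots,b_j\in E_N$, let $m(N,j)$ be the expected $\alpha$th power of their Gram determinant. If $\lambda$ is constant on $E_N$ with sum $t$, then
\begin{equation}\label{eq:aj}
a_j(\lambda)=\frac{t^j}{j!}\,m(N,j).
\end{equation}
In particular $\beta_N(\alpha)=a_N(\lambda)$ when $t=N/r$.

A uniform $b\in E_N$ satisfies $\E\, bb^\top=(r/N)I$. So $\E\, b^\top G_Sb=r(1-j/N)$ for every independent set $S$ of size $j$. Since $x/r\le x^\alpha\le r$ for $x\in[0,r]$, equation \eqref{eq:gram} gives
\[
(1-j/N)\,m(N,j)\le m(N,j+1)\le r\,m(N,j)\qquad(j<N).
\]
Thus $m(N,N)/m(N,N-i)$ lies between $i!/N^i\ge(i/(eN))^i$ and $r^i$. Consequently
\begin{equation}\label{eq:near}
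m(N,j)=e^{o(N)}\,m(N,N)\qquad\text{whenever }0\le N-j=o(N).
\end{equation}

\subsection{Existence of the growth rate}\label{app:limit}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
We compare the system with two disjoint smaller ones, as in the interpolation method~\cite{bgt}. Here the comparison comes from Lemma~\ref{lem:sym}.

Split the coordinates into blocks of sizes $N_1,N_2\ge r$. For $i=1,2$ let $\lambda$ spread the mass $N_i/r$ evenly over the vectors supported in block $i$, and let $\lambda$ vanish elsewhere. A basis in the support of $\lambda$ is a union of bases of the two blocks, and its Gram determinant factors. So $a_{N_1+N_2}(\lambda)=\beta_{N_1}\beta_{N_2}$, and Lemma~\ref{lem:sym} gives $\beta_{N_1+N_2}\ge\beta_{N_1}\beta_{N_2}$. Also $0<\beta_N\le e^N$, because $0<m(N,N)\le r^N$. By Fekete's lemma, $\beta_N^{1/N}$ has a finite positive limit.

Now let $N=\binom nd$, so that $N-k=o(N)$. By \eqref{eq:aj}, \eqref{eq:near} and Stirling's formula,
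\[
a_k(\lambda^E)=\frac{(k/r)^k}{k!}\,m(N,k)=e^{o(N)}(e/r)^N m(N,N)=e^{o(N)}\beta_N(\alpha). \qedhere
\]
\end{proof}

\subsection{A lower bound on the probability of nonsingularity}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\alpha=0$, and let $\lambda$ be constant with sum $N/r$. The vectors with a given support then have total weight $q=1/\binom{N-1}{d}$. Call a family of $r$-subsets of $[N]$ \emph{good} if its indicator vectors are independent over $\mathbb{F}_2$. Every choice of signs turns a good family into a set that is independent over $\mathbb{R}$, because some maximal minor is odd. By \eqref{eq:aj} and \eqref{eq:near}, if $N-J=o(N)$ then
\begin{equation}\label{eq:good}
\beta_N(0)\ge e^{-o(N)}\,q^{J}\cdot\#\{\text{good families of size }J\}.
\end{equation}

\emph{Parameters.} Put $w=w_d$ and $\gamma=w/r$. The equation $\psi(w)=r$ gives
\begin{equation}\label{eq:gamma}
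\gamma=\frac{e^w-1-w}{e^w-1},\qquad 1-\gamma=\frac{w}{e^w-1}.
\end{equation}
We claim that $d(1-\gamma)<2/3$. Write $\psi(t)=t+\chi(t)$, where $\chi(t)=t^2/(e^t-1-t)$ is decreasing. Then $1-\gamma=\chi(w)/r$. Since $\chi(2)<1$ we have $\psi(2)<3\le r$, so $w>2$ and $\chi(w)<1$. This proves the claim for $d=2$. For $d\ge3$ we get $w=r-\chi(w)>3$, and the claim follows from $\chi(3)<2/3$.

Let $u=\lfloor\gamma N\rfloor$, $D=\lfloor\sqrt u\rfloor$ and $j=u-D$. Fix a set $C$ of $u$ coordinates. A \emph{core on $C$} is a good family of $j$ subsets of $C$ that covers each element of $C$ at least twice.

\emph{Counting cores.} Let $X_1,\dots,X_u$ be independent Poisson$(w)$ variables, each conditioned to be at least $2$. The number of words of length $rj$ over the alphabet $C$ in which every letter occurs between $2$ and $D$ times is
\[
(rj)!\;\frac{(e^w-1-w)^u}{w^{rj}}\;\Prob\Big(\sum_iX_i=rj,\ \max_iX_i\le D\Big).
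\]
Each $X_i$ has mean $r$, and $rj=ru-O(\sqrt u)$. The local central limit theorem gives $\Prob(\sum_iX_i=rj)=\Omega(u^{-1/2})$, while $\Prob(\max_iX_i>D)\le ue^{-\Omega(D)}$. So the probability in the display is $\Omega(u^{-1/2})$.

Cut such a word into $j$ blocks of length $r$. We show that for a fraction $e^{-o(N)}$ of the words, no block repeats a letter. Fix the multiplicities of the letters, and place the $rj$ tokens in uniformly random order. When $t>2rD$ tokens remain, the next one repeats a letter of its block with probability at most $rD/t$. The last $2rD$ tokens can always be arranged without a repeat: sort them by letter and deal them cyclically into the last $2D$ blocks. The fraction is therefore at least
\[
\frac1{(2rD)!}\prod_{t=2rD+1}^{rj}\Big(1-\frac{rD}{t}\Big)=e^{-O(\sqrt u\log u)}.
\]

A word with no repeat in any block defines a $j\times u$ binary matrix with row sums $r$ and column sums at least $2$. Each matrix arises from at most $(r!)^j$ words. By Theorem~\ref{thm:xor}, a fraction $1-o(1)$ of all matrices with these row and column constraints have independent rows over $\mathbb{F}_2$. Each core corresponds to $j!$ such matrices. Using $q=(1+o(1))\,d!/N^d$, Stirling's formula, $r\gamma=w$ and \eqref{eq:gamma}, we find
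\begin{align}
q^j\cdot\#\{\text{cores on }C\}
&\ge e^{-o(N)}\,\frac{q^j\,(rj)!}{j!\,(r!)^j}\cdot\frac{(e^w-1-w)^u}{w^{rj}}\notag\\
&=e^{o(N)}\Big[\Big(\frac{r\gamma}{e}\Big)^d\,\frac{e^w-1-w}{w^r}\Big]^u
=e^{o(N)}\Big[\frac{e^{-d}\gamma}{1-\gamma}\Big]^{\gamma N}.\label{eq:cores}
\end{align}

\emph{Attaching the other coordinates.} For each $v\notin C$ choose an $r$-set $S_v\subseteq[N]$ containing $v$. There are $q^{-(N-u)}$ ways to do so. Draw an arc from $v$ to every other element of $S_v\setminus C$. For a uniformly random choice, the expected number of directed cycles is at most
\[
\sum_{\ell\ge2}\frac1\ell\Big(\frac{d(N-u)}{N-1}\Big)^\ell\le\sum_{\ell\ge2}\frac{(2/3)^\ell}{\ell}=\log3-\frac23<\frac12
\]
when $N$ is large. So at least half of the choices are acyclic.

For an acyclic choice, the incidence matrix of the sets $S_v$ with the coordinates outside $C$ is triangular with unit diagonal, in a suitable order. Adding these sets to a core on $C$ therefore gives a good family of size $J=N-D$.

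This family determines all the choices made. In any subfamily containing some of the sets $S_v$, triangularity provides a coordinate that is covered exactly once. So the core is the largest subfamily covering no coordinate exactly once, and $C$ is its union. The assignment $v\mapsto S_v$ is then determined, because a triangular matrix has only one perfect matching.

\emph{Conclusion.} Sum over the choices of $C$ and apply \eqref{eq:good} and \eqref{eq:cores}:
\[
\beta_N(0)\ge e^{-o(N)}\binom Nu\Big[\frac{e^{-d}\gamma}{1-\gamma}\Big]^{\gamma N}=e^{o(N)}\Big[\frac{e^{-d\gamma}}{1-\gamma}\Big]^N .
\]
By \eqref{eq:gamma}, the last bracket equals $e^{-dw/r}(e^w-1)/w=\kappa_d$.
\end{proof}

\section{Proof of the bound for collapsible hypertrees}\label{app:collapse}

We separate vertices of high and low degree. A similar device is used in~\cite{allm} to count small cores of random complexes.

\begin{proof}[Proof of Proposition~\ref{prop:witness}]
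Let $\delta>0$ be small, so that in particular $s\le k$ for large $n$. Let $T$ be $d$-collapsible. List its faces in reverse order of removal as $\sigma_i=\rho_i\cup\{v_i\}$ for $1\le i\le k$, where the ridge $\rho_i$ lies in no $\sigma_j$ with $j<i$. The $\rho_i$ are distinct. Let $V_0$ be the set of the other $N-k=O(n^{d-1})$ ridges. Every ridge of $\sigma_j$ other than $\rho_j$ belongs to $V_0\cup\{\rho_1,\dots,\rho_{j-1}\}$.

We bound the number of possibilities for $W=\{(\rho_i,v_i):i\le s\}$, which determines the faces $\sigma_1,\dots,\sigma_s$ of $T$. Put $U=V_0\cup\{\rho_1,\dots,\rho_s\}$, so that $|U|\le2s$ for large $n$.

\emph{Available pairs.} Call a pair $(\rho,v)$ with $v\notin\rho$ \emph{available} for a set $V$ of ridges if the $d$ ridges of $\rho\cup\{v\}$ that contain $v$ all lie in $V$. Let $\deg(v)$ be the number of ridges in $U$ that contain $v$. Then $\sum_v\deg(v)\le2ds$.

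Fix $v$, and view the ridges $\rho$ with $(\rho,v)$ available for $U$ as increasing $d$-tuples. Deleting any one coordinate maps this set of tuples to a set of size at most $\deg(v)$. By Theorem~\ref{thm:lw}, the number of such $\rho$ is at most
\begin{equation}\label{eq:lw}
\deg(v)^{d/(d-1)}\le n\deg(v).
\end{equation}

Let $A=\{v:\deg(v)>\delta^{1/3}n^{d-1}\}$, so that $|A|\le2ds/(\delta^{1/3}n^{d-1})$. Say that a pair $(\rho,v)$ is of the \emph{second kind} if $v\in A$ and $\rho\cap A=\varnothing$, and of the \emph{first kind} otherwise. Let $\ell$ be the number of pairs of the first kind in $W$.

By \eqref{eq:lw}, at most $2ds\cdot\delta^{1/(3d-3)}n$ pairs with $v\notin A$ are available for $U$. At most $|A|^2n^{d-1}\le4d^2\delta^{1/3}sn$ pairs have $v\in A$ and $\rho\cap A\ne\varnothing$. So the number of pairs of the first kind that are available for $U$ is at most
\[
L_1=\xi sn,\qquad\text{where }\xi=2d\,\delta^{1/(3d-3)}+4d^2\delta^{1/3}.
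\]
If $\rho_i$ meets $A$ then $(\rho_i,v_i)$ is of the first kind. Hence at most $\ell+|V_0|$ ridges of $U$ meet $A$, and $|V_0|\le\xi s$ for large $n$. By \eqref{eq:lw}, the number of pairs of the second kind that are available for $U$ is at most
\[
n\sum_{v\in A}\deg(v)\le d(\ell+\xi s)n=:L_2 .
\]

\emph{Encoding.} Fix an order on all pairs and start with $V=V_0$. Repeatedly examine the first unexamined pair $(\rho,v)$ that is available for $V$. Record whether it belongs to $W$, and add $\rho$ to $V$ if it does. Stop when no such pair is left.

By induction on $i$, every pair $(\rho_i,v_i)$ of $W$ is eventually examined. Since $V\subseteq U$ throughout, only pairs available for $U$ are examined. Write the answers for the two kinds of pairs in two separate binary strings, and pad them with zeros to lengths $\lfloor L_1\rfloor$ and $\lfloor L_2\rfloor$. The strings contain $\ell$ and $s-\ell$ ones. From $V_0$, $A$ and the two strings one can replay the process and recover $W$.

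There are at most $N^{N-k}2^n(s+1)=e^{o(s)}$ choices of $V_0$, $A$ and $\ell$. With $x=\ell/s$, the number of choices for the strings is at most
\[
\frac{L_1^\ell\,L_2^{s-\ell}}{\ell!\,(s-\ell)!}\le\Big(\frac{2e}{s}\Big)^sL_1^\ell L_2^{s-\ell}\le\Big(2edn\;\xi^x(x+\xi)^{1-x}\Big)^s .
\]
Let $0<x_0\le1/2$ and $\xi\le1/2$. Then $\xi^x(x+\xi)^{1-x}$ is at most $(x_0+\xi)^{1/2}$ for $x\le x_0$, and at most $2\xi^{x_0}$ for $x\ge x_0$. Its maximum over $x\in[0,1]$ therefore tends to $0$ with $\xi$, and $\xi$ tends to $0$ with $\delta$. Choose $\delta$ so that this maximum is at most $\eta/(4ed)$. The number of possibilities for $W$ is then at most $e^{o(s)}(\eta n/2)^s\le(\eta n)^s$ for large $n$.
\end{proof}

\section{Supplementary statements of cited results}

\begin{theorem}[Cryan, Guo and Mousa~\cite{cgm}]\label{thm:cgm}
Let $\pi$ be an SLC distribution on sets of size $j$. Let $X$ be a real function on its support that changes by at most $c$ when one element is exchanged for another. Then for all $t>0$,
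\[
\Prob_\pi\big(|X-\E_\pi X|\ge t\big)\le2\exp\Big(-\frac{t^2}{2jc^2}\Big).
\]
\end{theorem}

\begin{theorem}[van den Berg and Kesten~\cite{bk}]\label{thm:bk}
Let $Y$ contain each element of a finite set independently with probability $p$, and let $\mathcal{A}_1,\dots,\mathcal{A}_k$ be families of subsets that are closed under taking supersets. The probability that $Y$ contains pairwise disjoint sets $Y_1\in\mathcal{A}_1,\dots,Y_k\in\mathcal{A}_k$ is at most $\prod_i\Prob(Y\in\mathcal{A}_i)$.
\end{theorem}

\begin{theorem}[Pittel and Sorkin~\cite{ps}, extending~\cite{dm}]\label{thm:xor}
Fix $r\ge3$. Let $B$ be uniform among the $j\times u$ binary matrices with exactly $r$ ones in each row and at least two ones in each column. If $j/u\to1$ and $u-j\to\infty$, then the rows of $B$ are independent over $\mathbb{F}_2$ with probability $1-o(1)$.
\end{theorem}

In~\cite{ps} the conclusion is that $Bx=z$ is solvable with probability $1-o(1)$ for an independent uniform $z\in\mathbb{F}_2^j$. This implies the form above, since a system with dependent rows is solvable with probability at most $1/2$.

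\begin{theorem}[Loomis and Whitney~\cite{lw}]\label{thm:lw}
Let $X\subseteq\mathbb{Z}^d$ be finite, and let $X_i$ be its image under deletion of the $i$th coordinate. Then $|X|^{d-1}\le\prod_{i=1}^d|X_i|$.
\end{theorem}

\end{document}
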